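\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bW}{\mathbf W}
\newcommand{\bC}{\mathbf C}
\newcommand{\E}{\mathbb E}
\newcommand{\Rcut}{\cR_{\mathrm{cut}}}
\newcommand{\DSCD}{\mathrm{DSCD}}
\newcommand{\TCR}{\mathrm{TCR}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\sloppy

\title{Lossless Interactive Relay Assisted\\ Source Coding and Solvable Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals exchange their sources losslessly through a relay that has side information. We ask how much interaction is needed to achieve the cut-set bound. We answer this when the sources are independent and uniform on a finite group and the relay observes their product through an erasure channel. For every erasure probability in $(0,1)$, $r$ rounds of distributed source coding/delivery achieve the bound if and only if the group is solvable of derived length at most $r$. For a non-solvable group, no finite order of communication achieves it. The converse holds for arbitrary codes. We extend the result from groups to all Latin squares, and for groups we identify all the orders of communication that achieve the bound.
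\end{abstract}

\section{Introduction}

Suppose that terminals $A$ and $B$ want to exchange sequences $X^n$ and $Y^n$, and that all their messages must pass through a relay $R$ holding a third sequence $Z^n$. Rezagah and Erkip \cite{RE} introduced this problem and compared two ways of using each link once. In \emph{DSC/delivery} (DSC stands for distributed source coding), both terminals transmit and the relay then answers both. In \emph{two cascaded rounds}, communication runs from $A$ to $B$ and back. Their comparison rests on two lossy effects: the Wyner-Ziv rate loss, and the gain from interaction between two terminals. At zero Hamming distortion both effects vanish, and their outer bounds reduce to the cut-set bound.

This leaves a basic question. In \emph{lossless} exchange, does the order of communication still matter, and how often must the links be used before the cut-set bound is achieved? We answer it for the following sources. Let $X$ and $Y$ be independent and uniform on a finite group $G$, and let $Z$ be the product $XY$, erased with some probability in $(0,1)$. Then the number of DSC/delivery rounds needed is exactly the derived length of $G$. The cyclic group of order $24$, the dihedral group of order $24$ and the symmetric group $S_4$ need one, two and three rounds, although all joint entropies of $(X,Y,Z)$ are the same in the three cases. For the alternating group $A_5$, no finite number of rounds is enough. The same statement holds for every Latin square, with a suitable definition of derived length.

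Without a relay, interaction is useless for lossless exchange \cite{MI11}. It does help in function computation \cite{MI11} and in lossy reproduction \cite{Kaspi,MI10}, and Golowich and Sudan \cite{GS} proved a hierarchy of rounds for amortized common randomness generation. Two-way source coding through a relay is studied in \cite{SuEG}, and cascades with side information at the relay in \cite{CSE,CPW}. We know of no earlier unbounded hierarchy of rounds for lossless reproduction of i.i.d.\ sources in a fixed network.

Our inner bounds apply the method of K\"orner and Marton \cite{KM} one layer at a time. Layered coding over abelian groups appears in \cite{KP}, and codes over dihedral groups in \cite{SP}. Here the relay's replies are what make the next layer additive. On the converse side, Zamir \cite{Zamir} used the criterion of Han and Kobayashi \cite{HK} to show that the K\"orner-Marton rates are unattainable for a sum-product source. That obstruction is visible across a single cut. In our problem every cut, taken alone, is an ordinary Slepian-Wolf problem.

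Our converse instead uses the fact that non-abelian multiplication mixes, an idea due to Gowers \cite{Gowers}. Derksen, Lee and Viola \cite{DLV} used it to show that convolution improves $k$-wise uniformity over quasirandom groups. Bhangale, Khot and Minzer \cite{BKM} showed, for a broad class of distributions, that three-wise correlations come from abelian embeddings and low-degree functions. Our universal additive map is a version of their master embedding, and Lemma~\ref{lem:spec} is an estimate of the same kind as those in these works. We turn it into an inequality for Shannon entropies that tolerates the dependence created by earlier messages, so that it can be applied round after round.

Section~\ref{sec:setup} gives the model and defines the derived length of a Latin square. Sections~\ref{sec:latin} and~\ref{sec:group} prove outer and inner bounds for Latin squares and for groups. Section~\ref{sec:disc} compares the two schemes of \cite{RE} on these sources. The entropy inequality is proved in the Appendix.

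\section{Problem Set-Up}\label{sec:setup}

\subsection{System Model}

A \emph{Latin square} of order $q\ge2$ is a map $*:\cX\times\cY\to\cW$, with $|\cX|=|\cY|=|\cW|=q$, that is a bijection in either argument when the other is fixed. We speak of rows $x$, columns $y$, cells $(x,y)$ and symbols $w$. Fix $0<p<1$. In a \emph{Latin square source}, $X$ and $Y$ are independent and uniform and $W=X*Y$. Independently of $(X,Y)$, the relay sees $Z=W$ with probability $p$ and an erasure otherwise. The nodes $A,B,R$ observe i.i.d.\ sequences $X^n,Y^n,Z^n$. A \emph{group source} is the case where $*$ is a group operation. Logarithms are natural.

A \emph{schedule} $\sigma$ is a finite word in the uplinks $AR,BR$ and the downlinks $RA,RB$ in which all four occur. It does not depend on $n$. Message $M_j$ is sent on the $j$th link of the word, and is a function of the sender's observation and of the messages it has received. The rate of a link is $1/n$ times the sum of the logarithms of the alphabet sizes of its messages. At the end, each terminal estimates the other's source.

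The region $\cR_\sigma$ consists of the tuples $(R_{AR},R_{BR},R_{RA},R_{RB})$ for which there are codes with rates at most these values plus $o(1)$ and with average Hamming distortions tending to zero. This region is closed. Our inner bounds also give vanishing block error probability. The two schemes of \cite{RE} are
\begin{align*}
\DSCD&=(AR,BR,RA,RB),\\
\TCR&=(AR,RB,BR,RA),
\end{align*}
and $\sigma^r$ denotes $r$ repetitions of $\sigma$. Every $\cR_\sigma$ lies in the \emph{cut-set region} $\Rcut$, given by
\begin{equation}\label{eq:cut}
\begin{aligned}
R_{AR}&\ge H(X|Y,Z),& R_{RB}&\ge H(X|Y),\\
R_{BR}&\ge H(Y|X,Z),& R_{RA}&\ge H(Y|X).
\end{aligned}
\end{equation}
For a Latin square source, these bounds are $(1-p)\log q$ on each uplink and $\log q$ on each downlink.

We give each message of a schedule a \emph{level}:
\begin{itemize}
\item An uplink message has level one more than the largest level its sender has received, or level $1$ if the sender has received nothing.
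\item A downlink message has level $0$ if some terminal has not yet transmitted. Otherwise it has the largest level of an earlier uplink message.
\end{itemize}
Downlink levels never decrease along the schedule. The \emph{depth} of $\sigma$ is the smaller of the levels of its last $RA$ message and its last $RB$ message. Thus $\DSCD^r$ has depth $r$, and $\TCR^r$ has depth $2r-2$.

\subsection{Notation}

For a nonempty $C\subseteq\cW$, a \emph{$C$-block} is a set of cells $\cX'\times\cY'$ with $|\cX'|=|\cY'|=|C|$ and all symbols in $C$. It is a Latin subsquare, and given $C$ it is determined by any one of its rows or columns. We call $C$ \emph{closed} if every cell with symbol in $C$ lies in a $C$-block. A map $\gamma$ from a closed set $C$ to an abelian group is \emph{additive} if
\begin{equation}\label{eq:add}
\gamma(x*y)+\gamma(x'*y')=\gamma(x'*y)+\gamma(x*y')
\end{equation}
for all rows $x,x'$ and columns $y,y'$ of any one $C$-block.

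\begin{lemma}\label{lem:add}
Let $\gamma$ be additive on $C$ and take the value $0$. Then its image $\Gamma$ is a group, and its fibers are closed sets of size $|C|/|\Gamma|$. On each $C$-block, $\gamma(x*y)=\alpha(x)+\beta(y)$ for some maps $\alpha,\beta$ into $\Gamma$.
\end{lemma}

\begin{IEEEproof}
In a given block choose $(x_0,y_0)$ with $\gamma(x_0*y_0)=0$, and put $\alpha(x)=\gamma(x*y_0)$ and $\beta(y)=\gamma(x_0*y)$. The identity follows from \eqref{eq:add}. Both maps are onto $\Gamma$, so the finite set $\Gamma$ is closed under addition and is a group. If $\beta(y)=b$, then $x\mapsto x*y$ maps $\alpha^{-1}(a)$ bijectively onto $\gamma^{-1}(a+b)$, and similarly with rows and columns exchanged. Hence all fibers of $\alpha,\beta,\gamma$ have the same size, and $\alpha^{-1}(a)\times\beta^{-1}(b)$ is a $\gamma^{-1}(a+b)$-block.
\end{IEEEproof}

Let $e_w$, $w\in C$, be the standard basis of $\mathbb Z^C$. Let $\Lambda_C$ be the subgroup generated by the vectors
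\begin{equation}\label{eq:gen}
e_{x'*y}+e_{x*y'}-e_{x*y}-e_{x'*y'},
\end{equation}
with $x,x',y,y'$ as in \eqref{eq:add}. Fix $w_0\in C$. The \emph{universal additive map} is $\gamma_C(w)=e_w-e_{w_0}\bmod\Lambda_C$, and we write $\Gamma_C$ for its image. Two symbols lie in the same fiber of $\gamma_C$ exactly when no additive map separates them.

Let $\cP_0=\{\cW\}$, and obtain the partition $\cP_{t+1}$ by splitting each class $C\in\cP_t$ into the fibers of $\gamma_C$. All classes are closed by Lemma~\ref{lem:add}. The \emph{derived length} $d\ge1$ of the square is the least $t$ for which $\cP_t$ consists of singletons, with $d=\infty$ if there is none. The square is \emph{solvable} if $d<\infty$. By Lemma~\ref{lem:add}, $d=1$ exactly when the square is the table of an abelian group, up to relabeling rows, columns and symbols.

We write $C^t_i$ for the class of $W_i$ in $\cP_t$, $T_j$ for $(M_1,\dots,M_j)$, and $W_S$ for $(W_i)_{i\in S}$, and likewise for other sequences. The binary entropy function is $h_b$.

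\section{Latin Square Sources}\label{sec:latin}

\subsection{Outer Bound}

\begin{theorem}\label{thm:outer}
Consider a Latin square source of derived length $d$ and a schedule $\sigma$. Let $\tau$ be the prefix of $\sigma$ ending with the last message to one of the terminals, and let $\ell$ be the level of that message. If $\ell<d$, then no point of $\cR_\sigma$ satisfies \eqref{eq:cut} with equality on all the links occurring in $\tau$. In particular, $\cR_\sigma\ne\Rcut$ if the depth of $\sigma$ is less than $d$.
\end{theorem}

The idea is as follows. At cut-set rates, the terminals' messages reveal almost nothing about the sources on a random fraction $p$ of the coordinates. Multiplication extends this uniformity to a slightly larger fraction, except in the abelian directions. Anything the relay can say about $W^n$ without disclosing its erasure pattern is then confined to the next abelian layer.

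To state the middle step, take closed sets $C_1,\dots,C_m$ and put $\bC=\prod_iC_i$ and
\[
\Omega=\{(\mathbf x,\mathbf y)\in\cX^m\times\cY^m:\ \mathbf x*\mathbf y\in\bC\},
\]
where $*$ acts coordinatewise. For a random $(\bX,\bY)\in\Omega$, let $\bW=\bX*\bY$, and let $\Pi$ list the $C_i$-blocks containing its $m$ cells. For $J\subseteq\{1,\dots,m\}$, let $\Phi_J$ be the set of points of $\bC$ that agree with $\bW$ outside $J$ and have the same values of $\gamma_{C_i}$ for $i\in J$. Its size is not random. Define
\[
\delta(J)=\log|\Phi_J|-H(\bW|\Phi_J).
\]

\begin{lemma}\label{lem:ent}
There is a $\lambda>1$, depending only on the square, with the following property. Let $J$ contain each index independently with probability $\eta\in(0,1)$, and put $\mu=1+(\lambda^2-1)/\eta$. For every law of $(\bX,\bY)$ on $\Omega$,
\begin{multline*}
\E_J\,\delta(J)\le 2I(\bX;\bY|\Pi)\\
+\frac{8q}{\log\mu}\big[\log|\Omega|-H(\bX,\bY)+c_m\big],
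\end{multline*}
where $c_m=6+3\log(m\log q+2)$.
\end{lemma}

The proof is in the Appendix. The point is that the second coefficient tends to zero with $\eta$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}]
By symmetry, let $\tau$ end with a message to $A$. Suppose a sequence of codes achieves equality on the links of $\tau$. We show that $d\le\ell$.

First reorder $\tau$. Keep its opening segment, up to the moment when both terminals have transmitted (all of $\tau$ if that never happens). Arrange the rest as uplinks of level $1$, downlinks of level $1$, uplinks of level $2$, and so on. Each message keeps its level and still follows all the messages it depends on. Let $T$ be the transcript of $\tau$. By Fano's inequality, $H(Y^n|X^n,T)=o(n)$.

\emph{Step 1: Consequences of equality.}
Suppose $AR$ occurs in $\tau$. Messages not sent by $A$ are functions of $(Y^n,Z^n)$ and earlier messages, and $B$ eventually estimates $X^n$. Summing over all of $A$'s messages in $\sigma$, Fano's inequality and the rate constraint give
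\begin{align*}
\sum_jH(M_j|T_{j-1},Y^n,Z^n)&\ge n(1-p)\log q-o(n)\\
&\ge\sum_jH(M_j|T_{j-1})-o(n).
\end{align*}
So $I(M_j;Y^n,Z^n|T_{j-1})=o(n)$ for each of them. The symmetric statement holds if $BR$ occurs in $\tau$.

The messages on $RA$ have joint entropy at most $n\log q+o(n)$, and their mutual information with $Y^n$ given $X^n$ is at least $n\log q-o(n)$. Their entropy given $(X^n,Y^n)$ is therefore $o(n)$. The same holds for $RB$ if it occurs in $\tau$. Uplink messages are functions of the sources and the downlink messages, so
\begin{equation}\label{eq:clean}
H(T|X^n,Y^n)=o(n).
\end{equation}

\emph{Step 2: Resampling the erasures.}
Let $S_0$ be the set of unerased positions, so that $Z^n$ is equivalent to $(S_0,W_{S_0})$. By \eqref{eq:clean}, $I(S_0;X^n,Y^n,T)=o(n)$. Marton's inequality \cite{Marton}, \cite[Ch.~8]{BLM} says that any law $P$ and any product law $Q$ on $\{0,1\}^n$ have a coupling with expected Hamming distance at most $\sqrt{nD(P\|Q)/2}$. Apply it conditionally on $(X^n,Y^n,T)$. We get a set $S$, distributed as $S_0$ and \emph{independent of} $(X^n,Y^n,T)$, with $\E|S\triangle S_0|=n\epsilon_n$ and $\epsilon_n\to0$.

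Each of $(S,W_S)$ and $Z^n$ has entropy at most $nh_b(\epsilon_n)+n\epsilon_n\log q=o(n)$ given the other. We may therefore replace $Z^n$ by $(S,W_S)$. For the messages of $\tau$ sent by $A$, $B$ and $R$ respectively, this gives
\begin{align}
I(M_j;X_S,Y^n|T_{j-1})&=o(n),\label{eq:A}\\
I(M_j;X^n,Y_S|T_{j-1})&=o(n),\label{eq:B}\\
H(M_j|T_{j-1},W_S)&=o(n).\label{eq:R}
\end{align}
Here and below, random index sets are independent of $(X^n,Y^n,T)$. Information quantities are computed for fixed sets and then averaged over the sets.

\emph{Step 3: One layer per level.}
We claim that each downlink message of level $t$ in $\tau$ satisfies
\begin{equation}\label{eq:claim}
H(M_j|T_{j-1},C^t_S)=o(n).
\end{equation}
We argue by induction along $\tau$. Let $V$ be a single downlink message of level $t=0$, or the consecutive run of all downlink messages of a level $t\ge1$. Let $T'$ be the transcript before $V$, and assume \eqref{eq:claim} within $T'$. It suffices to show that $H(V|T',C^t_S)=o(n)$.

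Fix an integer $N$ with $p+p/N\le1$. Form disjoint sets $J_1,\dots,J_{N+1}$ by placing each position, independently, in each set with probability $p/N$. We may take $S=J_1\cup\dots\cup J_N$. Put $J=J_{N+1}$ and $S^+=S\cup J$. By \eqref{eq:R}, $H(V|T',W_S)=o(n)$. The chain rule and the exchangeability of the sets give
\begin{align}
H(V|T',C^t_S)
&\le I(W_S;T',V|C^t_S)+o(n)\nonumber\\
&\le\sum_{l=1}^NI(W_{J_l};T',V,W_{S^+\setminus J_l}|C^t_{J_l})+o(n)\nonumber\\
&=N\,I(W_J;T',V,W_S|C^t_J)+o(n)\nonumber\\
&\le N\,I(W_J;T',W_S|C^t_J)+o(n).\label{eq:reduce}
\end{align}

If $t=0$, one terminal is silent in $T'$, and each downlink message in $T'$ has entropy $o(n)$ given its past. So $T'$ has entropy $o(n)$ given the other terminal's source. That source is independent of $W^n$. Hence $I(W^n;T')=o(n)$, and \eqref{eq:reduce} is $o(n)$.

Now let $t\ge1$. Expand $I(X_S,Y_S;T'|C^{t-1}_S)$ message by message. The uplink terms are $o(n)$ by \eqref{eq:A} and \eqref{eq:B}, because $C^{t-1}_S$ is a function of $(X_S,Y_S)$. The downlink terms are $o(n)$ by \eqref{eq:claim}, because their levels are at most $t-1$. Adding the positions of $J$, we get
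\begin{equation}\label{eq:def}
I(X_{S^+},Y_{S^+};T'|C^{t-1}_{S^+})\le\frac{2pn}{N}\log q+o(n).
\end{equation}

Let $\Pi$ list the $C^{t-1}_i$-blocks containing $(X_i,Y_i)$ for $i\in S^+$. Blocks are product sets, so $I(X^n;Y^n|\Pi)=0$. An uplink message is a function of one source and the past, so it cannot increase $I(X^n;Y^n|\Pi,T_j)$. A downlink message increases it by at most $H(M_j|T_{j-1},\Pi)$. Within $T'$ this is $o(n)$ by \eqref{eq:claim}, since $\Pi$ determines $C^{t-1}_S$. Hence
\begin{equation}\label{eq:rect}
I(X_{S^+};Y_{S^+}|\Pi,T')=o(n).
\end{equation}

Apply Lemma~\ref{lem:ent}, with $\eta=1/(N+1)$, to the law of $(X_{S^+},Y_{S^+})$ given each value of $(S^+,T',C^{t-1}_{S^+})$, and average. The average of $\delta(J)$ is
\[
H(W_J|C^t_J)-H(W_J|C^t_J,W_S,T'),
\]
which is the mutual information in \eqref{eq:reduce}. The average of $\log|\Omega|-H(\bX,\bY)$ is the left side of \eqref{eq:def}, and that of $I(\bX;\bY|\Pi)$ is the left side of \eqref{eq:rect}. Therefore
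\[
\limsup_{n\to\infty}\frac{H(V|T',C^t_S)}{n}\le\frac{16pq\log q}{\log\big(1+(\lambda^2-1)(N+1)\big)}.
\]
The left side does not depend on $N$. Letting $N\to\infty$ proves \eqref{eq:claim}.

\emph{Step 4: Decoding at $A$.}
Expand $I(Y_S;T|X^n,C^\ell_S)$ message by message. Messages from $A$ contribute zero. Those from $B$ contribute $o(n)$ by \eqref{eq:B}, and those from $R$ contribute $o(n)$ by \eqref{eq:claim}. Since $H(Y^n|X^n,T)=o(n)$,
\[
np\,H(W_1|C^\ell_1)=H(Y_S|X^n,C^\ell_S)=o(n).
\]
So $\cP_\ell$ consists of singletons, and $d\le\ell$.
\end{IEEEproof}

\subsection{Inner Bound}

\begin{theorem}\label{thm:inner}
For a Latin square source of derived length $d\le r$, we have $\cR_{\DSCD^r}=\Rcut$.
\end{theorem}

\begin{IEEEproof}
Suppose that before round $t\le d$ all three nodes know $C^{t-1}_i$ for every $i$. Consider a class $C\in\cP_{t-1}$ and the $m$ positions with that class. With high probability $m=n|C|/q+o(n)$, and otherwise we declare an error. At each such position, each terminal finds the block from its own symbol. By Lemma~\ref{lem:add}, $A$ and $B$ can compute vectors $\mathbf a,\mathbf b\in\Gamma_C^m$ whose sum is $(\gamma_C(W_i))_i$.

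Let $\mathsf H$ be a $\lceil(1-p+2\epsilon)m\rceil\times m$ integer matrix with entries i.i.d.\ uniform modulo $|\Gamma_C|$. The terminals send $\mathsf H\mathbf a$ and $\mathsf H\mathbf b$. The relay adds them and subtracts the contribution of the unerased positions. With high probability at most $(1-p+\epsilon)m$ positions are erased. In that case, for each prime dividing $|\Gamma_C|$, the erased columns are linearly independent modulo that prime with probability at least $1-2^{-\epsilon m}$. If this holds for all these primes, the erased columns define an injective map on $\Gamma_C$-valued vectors, since a nontrivial kernel would contain an element of prime order. The relay thus recovers $\mathbf a+\mathbf b$ and sends it to both terminals. All nodes now know every $C^t_i$.

Round $t$ uses downlink rate
\[
\sum_{C\in\cP_{t-1}}\frac{|C|}{q}\log|\Gamma_C|=H(C^t_1|C^{t-1}_1)
\]
and $1-p+2\epsilon$ times this rate on each uplink, up to $o(1)$. These entropies sum to $\log q$. After round $d$ both terminals know $W^n$, and hence each other's source. Fix good matrices and let $\epsilon\to0$.
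\end{IEEEproof}

Theorems~\ref{thm:outer} and~\ref{thm:inner} together give the exact number of rounds.

\begin{corollary}\label{cor:main}
For a Latin square source with any $p\in(0,1)$, $\cR_{\DSCD^r}=\Rcut$ if and only if $r\ge d$. Some schedule achieves $\Rcut$ if and only if the square is solvable.
\end{corollary}

\begin{remark}
Solvability is also sufficient beyond the erasure model. Let $(W,Z)$ have any law on finite alphabets, let $X$ be uniform and independent of it, and define $Y$ by $X*Y=W$. The bounds \eqref{eq:cut} are then $H(W|Z)$ on the uplinks and $H(W)$ on the downlinks. For a solvable square, $\lfloor\log_2q\rfloor$ rounds of DSC/delivery achieve them.

To see this, let $C$ be closed with $|C|>1$, and take the last $t$ for which $C$ lies in a class $C'\in\cP_t$. Every $C$-block lies in a $C'$-block, so $\gamma_{C'}$ is additive and nonconstant on $C$. After translating it and passing to a quotient, Lemma~\ref{lem:add} gives an additive map $\gamma$ from $C$ onto a group of prime order. Use such maps in the scheme above. Every class that is not a singleton is at least halved in each round. Linear Slepian-Wolf codes \cite{Csiszar} need uplink rate $H(\gamma(W)|Z,W\in C)$ per position of class $C$, and the downlinks need $H(\gamma(W)|W\in C)$. The chain rule gives the stated totals.
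\end{remark}

\section{Group Sources}\label{sec:group}

\subsection{Outer Bound}

Let $G^{(0)}=G$, and let $G^{(t+1)}$ be the commutator subgroup of $G^{(t)}$. The derived length $d(G)$ is the least $t$ with $G^{(t)}=\{1\}$, and is infinite if $G$ is not solvable.

\begin{theorem}\label{thm:gouter}
The multiplication table of a nontrivial finite group $G$ has derived length $d(G)$. Hence, for the group source, $\cR_\sigma\ne\Rcut$ whenever the depth of $\sigma$ is less than $d(G)$.
\end{theorem}

\begin{IEEEproof}
Suppose that $\cP_t$ consists of the cosets of the normal subgroup $G^{(t)}$, and let $C=G^{(t)}w_0$. Condition \eqref{eq:add} reads $\gamma(ca^{-1}b)=\gamma(c)-\gamma(a)+\gamma(b)$ for all $a,b,c\in C$. It holds exactly when $g\mapsto\gamma(gw_0)-\gamma(w_0)$ is a homomorphism on $G^{(t)}$. So the fibers of $\gamma_C$ are cosets of $G^{(t+1)}$. Induction and Theorem~\ref{thm:outer} finish the proof.
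\end{IEEEproof}

\subsection{Inner Bound}

\begin{theorem}\label{thm:ginner}
For a group source, $\cR_\sigma=\Rcut$ for every schedule $\sigma$ of depth at least $d(G)$.
\end{theorem}

\begin{IEEEproof}
For a group, only one terminal needs to hear the previous layer. Fix $1\le t\le d(G)$, and let $\bar g$ be a fixed representative of the coset $gG^{(t-1)}$. Then
\[
W\bar W^{-1}=(X\bar X^{-1})(\bar XY\bar W^{-1}),
\]
and both factors lie in $G^{(t-1)}$. Terminal $A$ knows the first factor from the start. Terminal $B$ knows the second once it learns $\bar W$, because $\bar W$ and $Y$ determine $\bar X$. Modulo $G^{(t)}$, the product is a sum in the abelian group $\Gamma_t=G^{(t-1)}/G^{(t)}$. Call this sum layer $t$. Together with $\bar W$, it determines $W$ modulo $G^{(t)}$.

As in Theorem~\ref{thm:inner}, the relay decodes layer $t$ from two syndromes of rate $(1-p+2\epsilon)\log|\Gamma_t|$ and delivers it at rate $\log|\Gamma_t|$. The factorization $\bar W^{-1}W=(\bar W^{-1}X\bar Y)(\bar Y^{-1}Y)$ does the same with the roles of the terminals exchanged.

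Let $u_1$ be the first message of the terminal that starts transmitting last. For $2\le t\le d(G)$, let $u_t$ be the first uplink message of level at least $t$. Every downlink message of level at least $t$ comes after $u_t$. In particular, for $t\ge2$ the sender of $u_t$ hears from the relay between $u_{t-1}$ and $u_t$.

Both terminals send their layer $1$ syndromes in their first messages. For $t\ge2$, the sender of $u_t$ takes the role that needs $\bar W$ and sends its layer $t$ syndrome in $u_t$. The other terminal includes its layer $t$ syndrome in its first message. Each downlink message carries the layers decoded so far that have not yet been sent on that link.

By induction, the relay knows layers $1,\dots,t$ after $u_t$. The last message to each terminal comes after $u_{d(G)}$, so both terminals learn $W^n$. Since $\sum_t\log|\Gamma_t|=\log q$, the rates tend to the cut-set values as $\epsilon\to0$.
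\end{IEEEproof}

\begin{remark}
For a group source, $\TCR^r$ therefore achieves the cut-set bound exactly when $2r-2\ge d(G)$. The upper unitriangular $2^r\times2^r$ matrices over $\mathbb F_2$ form a group of derived length $r$. So for every $r$ there is a source that needs exactly $r$ rounds of DSC/delivery.
\end{remark}

\section{Discussion}\label{sec:disc}

We can now decide, for every Latin square source, whether one of the two regions of \cite{RE} contains the other. Write $L=\log q$, and list rates in the order $(R_{AR},R_{BR},R_{RA},R_{RB})$.

The point $((1-p)L,L,L,L)$ always lies in $\cR_{\DSCD}$. Indeed, $B$ sends $Y^n$, $A$ sends a Slepian-Wolf bin index, and the relay decodes $X^n$ and delivers $W^n$. This point never lies in $\cR_{\TCR}$, by Theorem~\ref{thm:outer} with $\tau=(AR,RB)$ and $\ell=0$.

\subsection{Case 1: Abelian Group Tables}

If the square is a relabeled abelian group table, then $d=1$ and
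\[
\cR_{\TCR}\subsetneq\cR_{\DSCD}=\Rcut.
\]

\subsection{Case 2: All Other Latin Squares}

Here $d>1$. In two cascaded rounds, let $A$ send a bin index of rate $(1-p)L$, and let the relay forward it together with a lossless description of $Z^n$. Terminal $B$ decodes $X^n$ and returns the erased symbols of $W^n$. The relay then sends $W^n$ to $A$. This achieves
\[
\big((1-p)L,\ (1-p)L,\ L,\ L+h_b(p)\big).
\]
By Theorem~\ref{thm:outer} with $\tau=(AR,BR,RA)$ and $\ell=1$, this point is not in $\cR_{\DSCD}$. So neither region contains the other, even at zero distortion.

\section{Conclusion}

For Latin square sources with erased side information at the relay, the number of DSC/delivery rounds needed to achieve the cut-set bound equals the derived length. For group sources, a schedule achieves the bound exactly when its depth is at least the derived length. We have not determined $\cR_\sigma$ when it is smaller than $\Rcut$. For a non-solvable square, our converse gives a positive gap for each schedule, but no gap that is uniform over all schedules. Whether the gap can tend to zero as the number of rounds grows remains open.

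\appendix[Proof of Lemma~\ref{lem:ent}]

Functions are real-valued. Densities, inner products and norms refer to uniform probability measures. For a function $h$ on $\bC$, let $\mathsf E_ih$ be its average over the $\gamma_{C_i}$-fiber of coordinate $i$. The $\mathsf E_i$ are commuting orthogonal projections, so $h$ is the orthogonal sum of the functions
\[
h_U=\prod_{i\in U}(\mathsf I-\mathsf E_i)\prod_{i\notin U}\mathsf E_i\,h,\qquad U\subseteq\{1,\dots,m\}.
\]

\begin{lemma}\label{lem:spec}
There is a $\lambda>1$, depending only on the square, with the following property. Let $Q$ be a law on $\Omega$ with density at most $\kappa$, under which $\bX$ and $\bY$ are independent given $\Pi$. Then the density $h$ of $\bW$ satisfies
\[
\sum_U\lambda^{2|U|}\|h_U\|_2^2\le\kappa^2 .
\]
\end{lemma}

\begin{IEEEproof}
\emph{One coordinate.}
The generators \eqref{eq:gen} are closed under negation. So there is an integer $s\ge1$ such that, for every closed $C$ and all $a,a'\in C$ with $\gamma_C(a)=\gamma_C(a')$, the vector $e_{a'}-e_a$ is a sum of at most $s$ generators. Put $k=2sq+2$.

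Fix a closed $C$. Choose a uniform $C$-block, and then independent uniform rows $x_1,\dots,x_k$ and columns $y_1,\dots,y_k$ in it. With $x_{k+1}=x_1$, let
\[
\xi=(x_j*y_j)_{j\le k},\qquad\zeta=(x_{j+1}*y_j)_{j\le k}.
\]
Both are uniform on $C^k$. For $F:C^k\to\mathbb R$, let $\mathsf K_CF=\E[F(\zeta)|\xi]$. Let $\cI$ be the space of those $F$ with $F(\xi)=F(\zeta)$ almost surely. The operator $\mathsf K_C$ and its adjoint fix $\cI$ pointwise, so $\mathsf K_C$ preserves $\cI^\perp$.

If $\|\mathsf K_CF\|_2=\|F\|_2$, then $F(\zeta)$ is a function of $\xi$. Given any value of $\xi$, the event $\zeta=\xi$ has positive probability, since all the rows may coincide. Thus $F\in\cI$. It follows that $\mathsf K_C$ has norm at most some $c<1$ on $\cI^\perp$. There are finitely many closed sets, so one $c$ serves for all of them.

We claim that every $F\in\cI$ depends on its arguments only through $\gamma_C$. Take one row equal to $x'$ and all the others equal to $x$. This shows that $F$ is unchanged when two adjacent arguments $(x*y,x'*y')$ are exchanged for $(x'*y,x*y')$, in any block and whatever the other arguments are. With $y=y'$ this is a transposition, so $F$ is symmetric.

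Let $\gamma_C(a)=\gamma_C(a')$ and $\nu\in C^{k-1}$. Any pair of symbols can be exchanged for a pair with a prescribed first entry. Since $k-1=2sq+1$, exchanges turn $\nu$ into a tuple $\nu'$ containing every symbol of $C$ at least $2s$ times. The at most $s$ exchanges whose vectors \eqref{eq:gen} sum to $e_{a'}-e_a$ can then be carried out in turn on $(a,\nu')$. Hence
\[
F(a,\nu)=F(a,\nu')=F(a',\nu')=F(a',\nu),
\]
which proves the claim.

On functions on $C$, let $\mathsf L_C=\mathsf E+\lambda(\mathsf I-\mathsf E)$, where $\mathsf E$ averages over the fibers of $\gamma_C$. Choose $\lambda>1$ with $\lambda^{2k}c\le1$. The operator $\mathsf L_C^{\otimes k}$ is self-adjoint and has norm at most $\lambda^k$. By the claim it fixes $\cI$ pointwise, so it preserves $\cI^\perp$. Therefore
\begin{equation}\label{eq:contract}
\big\|\mathsf L_C^{\otimes k}\,\mathsf K_C\,\mathsf L_C^{\otimes k}\big\|\le1 .
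\end{equation}

\emph{Many coordinates.}
Let $\mathsf L=\bigotimes_i\mathsf L_{C_i}$, so that $\mathsf Lh=\sum_U\lambda^{|U|}h_U$. Take $\phi$ on $\bC$ with $\|\phi\|_2=1$, and put $\psi=\mathsf L\phi$. For each value $\pi$ of $\Pi$, let $\Psi_\pi$ be the operator with kernel $\psi(\mathbf x*\mathbf y)$, from functions on the columns of $\pi$ to functions on its rows. For uniform $\pi$, expanding the trace gives
\begin{align*}
\E_\pi\|\Psi_\pi\|^{2k}&\le\E_\pi\tr\big[(\Psi_\pi\Psi_\pi^*)^k\big]\\
&=\Big\langle\psi^{\otimes k},\Big(\bigotimes_i\mathsf K_{C_i}\Big)\psi^{\otimes k}\Big\rangle\le1 .
\end{align*}
The last step uses \eqref{eq:contract} and the fact that operator norms multiply under tensor products.

On each $\pi$, the density of $Q$ is a product $f(\mathbf x)g(\mathbf y)$ with $\|f\|_\infty\|g\|_\infty\le\kappa$. Hence
\[
|\langle\mathsf Lh,\phi\rangle|=|\E_Q\,\psi(\bW)|\le\kappa\,\E_\pi\|\Psi_\pi\|\le\kappa .
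\]
Taking the supremum over $\phi$ gives $\|\mathsf Lh\|_2\le\kappa$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ent}]
Let $P$ be the law of $(\bX,\bY)$. We first show that, for every $Q$ and $\kappa$ as in Lemma~\ref{lem:spec} with $D=D(P\|Q)<\infty$,
\begin{equation}\label{eq:ref}
\E_J\,\delta(J)\le2D+\frac{8q}{\log\mu}\,(D+\log\kappa).
\end{equation}
We use twice the variational inequality
\begin{equation}\label{eq:dv}
\E_{P'}\log F\le D(P'\|Q')+\log\E_{Q'}F,
\end{equation}
which holds for all laws $P',Q'$ and all $F\ge0$.

\emph{One fiber.}
Fix $J$ and a value $\Phi$ of $\Phi_J$ with $P(\Phi)>0$. Let $h$ be the density of $\bW$ under $Q$, and let $P_\Phi,Q_\Phi$ be the conditional laws of $\bW$ on $\Phi$. By \eqref{eq:dv} with $F=h/\|h\|_{1,\Phi}$,
\begin{equation}\label{eq:fiber}
\log|\Phi|-H(P_\Phi)\le2D(P_\Phi\|Q_\Phi)+\log\frac{\|h\|_{2,\Phi}^2}{\|h\|_{1,\Phi}^2}.
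\end{equation}

Write $\Ent(F)=\E[F\log(F/\E F)]$. On a uniform space of at most $q$ points, every nonzero $\phi$ satisfies
\[
\Ent(\phi^2)\le\frac{\Var(\phi^2)}{\E\phi^2}\le\frac{4\|\phi\|_\infty^2\Var\phi}{\E\phi^2}\le4q\Var\phi .
\]
On a product space, $\Ent$ is at most the sum of its averaged one-coordinate versions \cite[Ch.~4]{BLM}. Since $\Phi$ is a product of $|J|$ such spaces, we obtain the logarithmic Sobolev inequality
\[
\Ent_\Phi(h^2)\le4q\sum_{i\in J}\|(\mathsf I-\mathsf E_i)h\|_{2,\Phi}^2 .
\]

The functions $h^{(j)}=\sum_{U:|U\cap J|=j}h_U$ are orthogonal on $\Phi$. Put $a_j=\|h^{(j)}\|_{2,\Phi}^2/\|h\|_{2,\Phi}^2$, so that $\sum_ja_j=1$, and let $\tilde h_J=\sum_j\mu^{j/2}h^{(j)}$. Applying Jensen's inequality before and after the logarithmic Sobolev inequality,
\begin{align}
\log\frac{\|h\|_{2,\Phi}^2}{\|h\|_{1,\Phi}^2}
&\le\frac{\Ent_\Phi(h^2)}{\|h\|_{2,\Phi}^2}\le4q\sum_jja_j\nonumber\\
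&\le\frac{4q}{\log\mu}\log\sum_j\mu^ja_j\nonumber\\
&\le\frac{8q}{\log\mu}\log\frac{\|\tilde h_J\|_{2,\Phi}}{\|h\|_{1,\Phi}}.\label{eq:lsi}
\end{align}
The last step uses $\|h\|_{2,\Phi}\ge\|h\|_{1,\Phi}$.

\emph{Averaging.}
Under $P$, the average of $D(P_\Phi\|Q_\Phi)$ is at most $D$. Also $Q(\Phi)=\|h\|_{1,\Phi}|\Phi|/|\bC|$. So \eqref{eq:dv} and the Cauchy-Schwarz inequality give
\[
\E_P\log\frac{\|\tilde h_J\|_{2,\Phi}}{\|h\|_{1,\Phi}}\le D+\log\|\tilde h_J\|_2 .
\]
Since $1-\eta+\eta\mu=\lambda^2$, Lemma~\ref{lem:spec} gives
\[
\E_J\|\tilde h_J\|_2^2=\sum_U(1-\eta+\eta\mu)^{|U|}\|h_U\|_2^2\le\kappa^2 .
\]
Thus $\E_J\log\|\tilde h_J\|_2\le\log\kappa$. With \eqref{eq:fiber} and \eqref{eq:lsi}, this proves \eqref{eq:ref}.

\emph{Removing the bound on the density.}
Now let $Q=P_\Pi P_{\bX|\Pi}P_{\bY|\Pi}$, and write its density as the product $f_0f_1f_2$ of the densities of these three factors. Then $D(P\|Q)=I(\bX;\bY|\Pi)$ and
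\begin{equation}\label{eq:total}
D(P\|Q)+\sum_{i=0}^2\E_P\log f_i=\log|\Omega|-H(\bX,\bY).
\end{equation}
Let $\Theta_i=\lceil\max(0,\log f_i)\rceil$ and $\Theta=(\Theta_0,\Theta_1,\Theta_2)$. Each $f_i$ is at most $q^m$, so $H(\Theta)\le3\log(m\log q+2)$. Since $-v\log v\le1$ for $v>0$, we also have $\E_P\Theta_i\le\E_P\log f_i+2$.

Let $P^\theta$ and $Q^\theta$ be the laws conditioned on $\Theta=\theta$. Within each value of $\Pi$ this event is a product set, so $\bX$ and $\bY$ remain independent given $\Pi$ under $Q^\theta$. The density of $Q^\theta$ is at most $\kappa_\theta=e^{\theta_0+\theta_1+\theta_2}/Q(\Theta=\theta)$. By the chain rule for divergence, $\E_PD(P^\Theta\|Q^\Theta)\le D(P\|Q)$ and
\begin{multline*}
\E_P\big[D(P^\Theta\|Q^\Theta)+\log\kappa_\Theta\big]\\
=D(P\|Q)+\sum_{i=0}^2\E_P\Theta_i+H(\Theta).
\end{multline*}
By \eqref{eq:total}, this is at most $\log|\Omega|-H(\bX,\bY)+c_m$. Conditioning on $\Theta$ reduces $H(\bW|\Phi_J)$, so on average it can only increase $\delta(J)$. Applying \eqref{eq:ref} to each pair $(P^\theta,Q^\theta)$ and averaging proves the lemma.
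\end{IEEEproof}

\end{document}
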